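# Sharp Limits of Spectral Penalties in Majorization-Projection Methods for Stress Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—The SQREDM method of Zhou, Xiu and Qi replaces the rank constraint in stress minimization by $\rho$ times a penalty that is computed from eigenvalues and has a quadratic majorization of unit curvature. We determine how accurate any such penalty can be. We consider a large number $n$ of items with unit weights and dissimilarities in $[0,1]$, a fixed dimension $r\ge2$, a parameter $\rho\ge1$, and a fixed box that does not cut off the optimum. For SQREDM, the worst-case gap per pair between the minimum stress and the penalized minimum has exact order $\min\{1,n/\rho\}$. For the best penalty in the class, it has exact order $\min\{\rho^{-2/(r+2)},n/\rho\}$. One example per $n$ proves the lower bound for all penalties at once. Adding one trace constraint to the rank-cut cone attains it, with no further eigenvalue computation. We also show that, on equal dissimilarities and from its default starting point, SQREDM needs $\Omega(n)$ iterations to come within a factor of two of the minimum stress, however the penalty parameter is updated.**

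***Index Terms*—Raw stress, Euclidean distance matrix, penalty method, majorization-minimization, lower bounds.**

## I. Introduction

Stress minimization [1] seeks points $\mathbf x_1,\dots,\mathbf x_n\in\Re^r$ whose distances match given dissimilarities $\Delta=(\delta_{ij})$:
$$\sigma^*:=\min_X\ \sigma(X),\qquad \sigma(X):=\sum_{i,j}W_{ij}\big(\|\mathbf x_i-\mathbf x_j\|-\delta_{ij}\big)^2. \tag{1}$$
Here $X=[\mathbf x_1,\dots,\mathbf x_n]$, $n>r$, and $W$ and $\Delta$ are symmetric and nonnegative with zero diagonals. *Unit weights* means $W_{ij}=1$ for all $i\ne j$.

Let $\mathcal H^n$ be the space of symmetric $n\times n$ matrices with zero diagonal. Let $\mathcal E_r\subset\mathcal H^n$ consist of the Euclidean Distance Matrices (EDMs), $D_{ij}=\|\mathbf x_i-\mathbf x_j\|^2$, of points in $\Re^r$. Then (1) minimizes the convex function
$$f(D):=\sum_{i,j}W_{ij}\big(\sqrt{D_{ij}}-\delta_{ij}\big)^2$$
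over $\mathcal E_r$. Zhou, Xiu and Qi [2] proposed to minimize instead
$$F_\rho(D):=f(D)+\rho g(D),\qquad g(D):=\tfrac12\operatorname{dist}^2\big(-D,\ \mathcal K^n_+(r)\big), \tag{2}$$
over a box in $\mathcal H^n$. The distance is in the Frobenius norm. The rank-cut cone $\mathcal K^n_+(r)$ consists of the symmetric $A$ for which $JAJ$ is positive semidefinite of rank at most $r$, where $J:=I-\frac1n\mathbf 1\mathbf 1^T$.

Each step of their method SQREDM needs only $r$ eigenpairs and an entrywise formula. The points are recovered by classical multidimensional scaling (cMDS), and their implementation takes $\rho=\sqrt n$.

This paper asks how large $\rho$ must be for (2) to approximate (1), and how much a better penalty of the same computational type could gain.

### A. Literature Review

**(a) Penalty methods for EDM optimization.** The projection onto the rank-cut cone was studied by Qi and Yuan [3]. The penalty $g$ has since been used for robust embedding [4] and for ordinal constraints [5]. Its guarantee in [2, Thm. 3.2] is that a global minimizer of (2) satisfies $g(D)\le f(D_r)/\rho$ for any feasible $D_r$. That theorem does not estimate the stress of the recovered points. Chen, Sun and Zhang [6] proved a general error bound for rank-constrained affine sets, with an exponent that is exponentially small in the matrix size. We know of no earlier matching bounds in $n$ and $\rho$ for the worst-case accuracy of (2), and of no lower bound that covers a class of penalties.

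**(b) The error of cMDS.** The closest work is that of Tsang and Pereira [7] and of Sonthalia, Van Buskirk, Raichel and Gilbert [8]. They showed that the error of cMDS in squared distances involves the trace and the diagonal of the discarded part of the Gram matrix. The authors of [8] introduced the trace-zero section of the rank-cut cone and computed the projection onto it. They treated the remaining diagonal term by a heuristic based on random orthogonal matrices. The corrected cone used below is theirs, and Prop. 2.2 uses a rigorous form of that averaging. What we add is its optimality among penalties and its sharp rate for the stress.

**(c) Tools.** The model $\|\mathbf x_i-\mathbf x_j\|^2+s_i+s_j$ that we use to describe the cone is known in psychometrics as the extended Euclidean model [9]. Certifying a configuration by a positive semidefinite stress matrix goes back to Connelly [10]. Our treatment of local minimizers is a quantitative relative of de Leeuw's differentiability theorem [11]. It uses a Laplacian test of the kind applied to interaction energies in [12]. Equal dissimilarities are a classical test case [13].

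### B. Our Approach and Main Contributions

We first isolate the properties of $g$ on which the method of [2] rests.

*Definition 1.1:* A function $\psi:\mathcal H^n\to[0,\infty)$ is a *spectral penalty* if

(P1) $\psi=0$ on $\mathcal E_r$;

(P2) $\psi(D)$ depends only on the eigenvalues of $JDJ$;

(P3) for each $Z\in\mathcal H^n$ there is $V\in\mathcal H^n$ such that
$$\psi(D)\le\psi(Z)+\langle V,D-Z\rangle+\tfrac12\|D-Z\|^2\qquad\forall\,D\in\mathcal H^n.$$

Property (P3) produces the separable subproblem solved in [2], and its coefficient $\frac12$ fixes the scale of $\rho$. Nonsmooth exact penalties that lack such a majorization are outside the class.

We will see that $g$ is a spectral penalty. So is the *trace-corrected penalty*
$$g_0(D):=\tfrac12\operatorname{dist}^2\big(-D,\ \{A\in\mathcal K_+^n(r)\mid\operatorname{tr}A=0\}\big).$$

Let $\mathcal B:=\{D\in\mathcal H^n\mid0\le D_{ij}\le4\}$. For unit weights, define the worst-case gap
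$$\Gamma_\psi(n,\rho):=\frac1{n^2}\ \sup_{0\le\delta_{ij}\le1}\Big[\sigma^*-\min_{D\in\mathcal B}\big(f(D)+\rho\psi(D)\big)\Big]. \tag{3}$$
For such data, $\mathcal B$ contains every optimal EDM. To see this, center an optimal $X$ and vary $\mathbf x_i$. The gradient of $\sum_j\|\mathbf x_i-\mathbf x_j\|^2$ is $2n\mathbf x_i$, while $2\sum_j\delta_{ij}\|\mathbf x_i-\mathbf x_j\|$ is $2n$-Lipschitz. Hence $\|\mathbf x_i\|\le1$.

Throughout, $c$, $C$, $n_0$ and the constants in $\asymp$, $O$ and $\Omega$ are positive and depend only on $r$.

*Theorem 1.2:* Fix $r\ge2$. For all $n\ge n_0$ and $\rho\ge1$,
$$\Gamma_g(n,\rho)\asymp\min\{1,\ n/\rho\}, \tag{4}$$
$$\inf_\psi\Gamma_\psi(n,\rho)\asymp\Gamma_{g_0}(n,\rho)\asymp\min\{\rho^{-2/(r+2)},\ n/\rho\}, \tag{5}$$
where the infimum is over all spectral penalties.

In the plane, a small worst-case gap $\eta$ therefore requires $\rho$ of order $n/\eta$ with $g$. With $g_0$, order $\min\{n/\eta,\eta^{-2}\}$ suffices, and no spectral penalty does better. The individual results are as follows.

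(i) For each large $n$, one data set proves the lower bound in (5) for all $\psi$ and all $\rho\ge1$ (Thm. 3.1).

(ii) For $r\ge2$, $\rho\ge1$, and weights and data in $[0,1]$, a random perturbation turns any $D\in\mathcal B$ into points of expected stress at most $f(D)+\rho g_0(D)+Cn^2\rho^{-2/(r+2)}$ (Thm. 3.2).

(iii) For $r\ge2$, with nonnegativity as the only bound, every local minimizer of (2) is entrywise within $8w/\rho$ of $\mathcal E_r$. Here $w$ is the largest row sum of $W$, and the dissimilarities are arbitrary (Thm. 3.3).

(iv) On equal dissimilarities with unit weights, SQREDM from its default start needs $\Omega(n)$ iterations to reach twice the minimum stress, for every sequence of penalty parameters (Thm. 4.2).

### C. Organization of the Paper

Sect. II compares the spectral penalties and proves a packing inequality. Sect. III contains the general lower bound and the two upper bounds. Sect. IV analyzes equal dissimilarities and completes the proof of Thm. 1.2. Sect. V concludes.

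## II. Spectral Penalties and Their Geometry

This section shows that $g_0$ is the largest spectral penalty up to a factor of two. It then explains why one trace constraint makes a difference.

For symmetric matrices, define
$$B(D):=-\tfrac12JDJ,\qquad \kappa(M)_{ij}:=M_{ii}+M_{jj}-2M_{ij}.$$
These maps are mutually inverse between $\mathcal H^n$ and the symmetric matrices with $M\mathbf 1=0$. Let $\mathcal G$ be the set of Gram matrices $X^TX$ of centered configurations in $\Re^r$, so that $\mathcal E_r=\kappa(\mathcal G)$.

The kernel of $B$ consists of the matrices $\mathbf s\mathbf 1^T+\mathbf 1\mathbf s^T$. Hence $\mathcal Y:=-\mathcal K^n_+(r)$ is the set of matrices
$$Y(X,\mathbf s)_{ij}:=\|\mathbf x_i-\mathbf x_j\|^2+s_i+s_j,\qquad \mathbf s\in\Re^n. \tag{6}$$
Its trace-zero section $\mathcal Y_0$ is given by $\sum_is_i=0$. The penalties $g$ and $g_0$ are half the squared distances to $\mathcal Y$ and $\mathcal Y_0$.

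*Lemma 2.1:* For $D\in\mathcal H^n$, writing $R:=B(D)-G$, we have
$$g(D)=2\min_{G\in\mathcal G}\|R\|^2,\qquad g_0(D)=2\min_{G\in\mathcal G}\big[\|R\|^2+(\operatorname{tr}R)^2\big]. \tag{7}$$
Both functions are spectral penalties.

*Proof:* Let $G=X^TX$ and $\mathbf u:=\operatorname{diag}(R)-\mathbf s$. Then $D-Y(X,\mathbf s)=-2R+\mathbf u\mathbf 1^T+\mathbf 1\mathbf u^T$. Since $R\mathbf 1=0$,
$$\|D-Y(X,\mathbf s)\|^2=4\|R\|^2+2n\|\mathbf u\|^2+2(\mathbf 1^T\mathbf u)^2. \tag{8}$$
If $\mathbf s$ is free, the best choice is $\mathbf u=0$. If $\sum_i s_i=0$, it is $\mathbf u=(\operatorname{tr}R/n)\mathbf 1$. This proves (7).

The set $\mathcal G$ is invariant under conjugation by orthogonal matrices that fix $\mathbf 1$, so (7) gives (P2). Property (P1) is clear. For (P3), let $Y$ be a point of the relevant cone nearest to $Z$. Then $\frac12\|D-Y\|^2$ majorizes the penalty, with equality at $D=Z$. ■

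*Remarks:*

(R1) A *cMDS embedding* of $D$ is a centered $X$ whose Gram matrix attains the first minimum in (7). The associated nearest point $Y\in\mathcal Y$ satisfies $(D-Y)\mathbf 1=0$. In this notation, the SQREDM step of [2] is
$$D^{k+1}=\arg\min_{D\ \text{in the box}}\ f(D)+\tfrac\rho2\|D-Y^k\|^2, \tag{9}$$
where $Y^k$ is a point of $\mathcal Y$ nearest to $D^k$.

(R2) To use $g_0$, one takes $Y^k$ nearest in $\mathcal Y_0$ instead; this projection was found in [8]. Let $(\lambda_i,\mathbf v_i)$, $i\le r$, be the leading eigenpairs of $B(D)$ on $\mathbf 1^\perp$. By the Hoffman–Wielandt inequality and the optimality conditions for the eigenvalues of $G$, the second minimum in (7) is attained at
$$G=\sum_{i\le r}(\lambda_i+\theta)_+\mathbf v_i\mathbf v_i^T,\quad\text{where}\quad\theta+\sum_{i\le r}(\lambda_i+\theta)_+=\operatorname{tr}B(D).$$
Here $t_+:=\max\{t,0\}$. Thus the same $r$ eigenpairs suffice.

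*Proposition 2.2:* Every spectral penalty satisfies $\psi\le2g_0$ on $\mathcal H^n$.

*Proof:* Let $Z\in\mathcal E_r$. Taking $D=Z-V$ in (P3) gives $0\le-\frac12\|V\|^2$, so $V=0$. Hence
$$\psi(D)\le\tfrac12\|D-Z\|^2\qquad\forall\,D\in\mathcal H^n,\ Z\in\mathcal E_r. \tag{10}$$
Fix $D$, and let $G$ and $R$ attain the second minimum in (7). If $Q$ is orthogonal and $Q\mathbf 1=\mathbf 1$, then $\kappa(QGQ^T)\in\mathcal E_r$. By (P2), (10), and (8) with $\mathbf s=0$,
$$\begin{aligned}\psi(D)&=\psi\big(\kappa(QB(D)Q^T)\big)\le\tfrac12\|\kappa(QRQ^T)\|^2\\&=2\|R\|^2+n\|\operatorname{diag}(QRQ^T)\|^2+(\operatorname{tr}R)^2.\end{aligned}$$
Choose $Q$ uniformly at random among such matrices. Each diagonal entry of $QRQ^T$ has the form $(1-\frac1n)\mathbf z^TR\mathbf z$, with $\mathbf z$ uniform on the unit sphere of $\mathbf 1^\perp$. The fourth moments of this sphere give
$$\mathbb E(\mathbf z^TR\mathbf z)^2=\frac{(\operatorname{tr}R)^2+2\|R\|^2}{(n-1)(n+1)}.$$
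Therefore $n\,\mathbb E\|\operatorname{diag}(QRQ^T)\|^2\le(\operatorname{tr}R)^2+2\|R\|^2$. It follows that $\psi(D)\le4\|R\|^2+2(\operatorname{tr}R)^2\le2g_0(D)$. ■

A vector $\mathbf s\ge0$ in (6) can change all $n^2$ entries while conflicting with the constraints only on the $n$ diagonal ones. This is the weakness of $g$. The trace constraint forces positive $s_i$ to be balanced by negative ones. These conflict with $D_{ij}\ge0$ at nearby points, and in a fixed dimension nearby points are unavoidable.

*Lemma 2.3:* Let $D\in\mathcal B$, let $X$ be centered, and let $E:=D-Y(X,\mathbf s)$. For every $0<\varepsilon\le1$,
$$\sum_i(-s_i)_+\le\varepsilon n+C\varepsilon^{-r/4}\|E\|.$$

*Proof:* Put $a_i:=-s_i$. The indices with $a_i\le\varepsilon$ contribute at most $\varepsilon n$. Split the others into $S_1$, where $\|\mathbf x_i\|^2\le8\sqrt r$, and the remainder $S_2$.

Partition the ball $\|\mathbf x\|^2\le8\sqrt r$ into $M\le C\varepsilon^{-r/2}$ cells of diameter at most $\sqrt\varepsilon$. Suppose $i,j\in S_1$, possibly equal, have their points in the same cell. Since $D_{ij}\ge0$,
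$$E_{ij}\ge a_i+a_j-\varepsilon\ge\max\{a_i,a_j\}.$$
Hence $E_{ij}^2\ge a_ia_j$. Summing within cells and applying the Cauchy–Schwarz inequality gives
$$\|E\|^2\ge\frac1M\Big(\sum_{i\in S_1}a_i\Big)^2.$$

If $S_2$ is nonempty, let $T:=\sum_{i\in S_2}\|\mathbf x_i\|^2\ge8\sqrt r\,|S_2|$. We have $X^TX=B(D)+\frac12JEJ$, and the entries of $B(D)$ lie in $[-4,4]$. The principal submatrix of $X^TX$ on $S_2$ has rank at most $r$, so its trace is at most $\sqrt r$ times its norm. Thus
$$T\le\sqrt r\big(4|S_2|+\tfrac12\|E\|\big)\le\tfrac12T+\tfrac12\sqrt r\,\|E\|,$$
and $T\le\sqrt r\,\|E\|$. Finally,
$$0\le\sum_{i,j\in S_2}D_{ij}\le2|S_2|T-2|S_2|\sum_{i\in S_2}a_i+|S_2|\,\|E\|.$$
Hence $\sum_{i\in S_2}a_i\le(\sqrt r+\frac12)\|E\|$. Adding the three contributions proves the lemma. ■

## III. Worst-Case Quality of the Penalized Problem

This section has three parts. The first proves the lower bound in (5). The second and third prove the upper bounds of order $\rho^{-2/(r+2)}$ and $n/\rho$, respectively.

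### A. A Lower Bound for Every Spectral Penalty

*Theorem 3.1:* Let $r\ge1$ and $n\ge n_0$, and take unit weights. There are dissimilarities in $[0,1]$ such that, for every spectral penalty $\psi$ and every $\rho\ge1$,
$$\min_{D\in\mathcal B}\big(f(D)+\rho\psi(D)\big)\le\sigma^*-c\,n^2\min\{\rho^{-2/(r+2)},\ n/\rho\}.$$

*Proof:* **Step 1: the data.** Let $q$ be the largest integer with $m:=q^r\le n/2$. Then $m>n/2^{r+1}$. Let $\mathbf p_1,\dots,\mathbf p_m$ be the centered cubic grid with $q$ points per side and spacing $h:=1/(2q\sqrt r)$. Repeat this list cyclically to obtain $\mathbf p_1,\dots,\mathbf p_n$.

Put $d_{ij}:=\|\mathbf p_i-\mathbf p_j\|\le\frac12$ and $D^*:=(d_{ij}^2)$. Each grid point occurs at most $2^{r+1}$ times. Hence, counting diagonal pairs too,
$$N(t):=\#\{(i,j)\mid d_{ij}^2\le t\}\le2^{r+1}n\big(1+2\sqrt t/h\big)^r\le C\big(n+n^2t^{r/2}\big). \tag{11}$$

Let $P:=[\mathbf p_1,\dots,\mathbf p_m]$ and $v:=h^2(q^2-1)/12$. Then $P\mathbf 1=0$, $PP^T=mvI_r$ and $\|\mathbf p_i\|^2\le3rv$. Let $S$ be the $n\times n$ matrix whose leading $m\times m$ block is
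$$\frac1{1+3r}\Big(mI-\mathbf 1\mathbf 1^T-\frac1vP^TP\Big)$$
and whose other entries vanish. This block is $m/(1+3r)$ times the projector onto the orthogonal complement of $\mathbf 1$ and the rows of $P$. Consequently,
$$S\succeq0,\qquad S\mathbf 1=0,\qquad\langle S,D^*\rangle=0,\qquad|S_{ij}|\le1\quad(i\ne j).$$
Also $\operatorname{tr}S=m(m-r-1)/(1+3r)\ge\beta n^2$ for $n\ge n_0$, where $\beta>0$ depends only on $r$. Define
$$\delta_{ij}:=(1+S_{ij})\,d_{ij}\in[0,1].$$

**Step 2: the optimal stress.** For every entrywise nonnegative $D\in\mathcal H^n$, expanding the squares gives
$$f(D)-f(D^*)=-\langle S,D\rangle+\sum_{i\ne j}(1+S_{ij})\big(\sqrt{D_{ij}}-d_{ij}\big)^2. \tag{12}$$
If $D=\kappa(G)$ with $G\succeq0$, then $-\langle S,D\rangle=2\langle S,G\rangle\ge0$. Hence $\sigma^*=f(D^*)$.

**Step 3: a test matrix.** For $0<\varepsilon\le\frac14$, set
$$s_i:=-\varepsilon\quad(i\le m),\qquad s_i:=\frac{\varepsilon m}{n-m}\quad(i>m).$$
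Then $|s_i|\le\varepsilon$, and $Y:=D^*+\mathbf s\mathbf 1^T+\mathbf 1\mathbf s^T$ lies in $\mathcal Y_0$. Define $D\in\mathcal B$ by $D_{ij}:=(Y_{ij})_+$ for $i\ne j$, and let $E:=D-Y$.

We have $|E_{ij}|\le2\varepsilon$, and $E_{ij}=0$ unless $d_{ij}^2\le2\varepsilon$. By Prop. 2.2 and (11),
$$\psi(D)\le\|E\|^2\le4\varepsilon^2N(2\varepsilon)\le Cn^2\varepsilon^2\big(1/n+\varepsilon^{r/2}\big). \tag{13}$$

We now estimate (12). Since $\langle S,Y\rangle=0$ and $E_{ii}=2\varepsilon$ for $i\le m$,
$$-\langle S,D\rangle=-\langle S,E\rangle\le-2\varepsilon\operatorname{tr}S+2\varepsilon N(2\varepsilon).$$
Moreover, $|D_{ij}-d_{ij}^2|\le2\varepsilon$. So $(\sqrt{D_{ij}}-d_{ij})^2$ is always at most $2\varepsilon$, and it is at most $4\varepsilon^{3/2}$ when $d_{ij}^2>\sqrt\varepsilon$. Using $2\varepsilon\le\sqrt\varepsilon$, we obtain
$$f(D)-\sigma^*\le-2\beta\varepsilon n^2+6\varepsilon N(\sqrt\varepsilon)+8\varepsilon^{3/2}n^2\le-\beta\varepsilon n^2.$$
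By (11), the last inequality holds once $\varepsilon$ and $1/n$ are below a constant depending on $r$.

Take $\varepsilon:=c_1\min\{\rho^{-2/(r+2)},n/\rho\}$, where $c_1>0$ is small and depends only on $r$. Then (13) gives
$$\rho\psi(D)\le C\big(c_1+c_1^{1+r/2}\big)\varepsilon n^2\le\tfrac12\beta\varepsilon n^2.$$
Thus $f(D)+\rho\psi(D)\le\sigma^*-\frac12\beta\varepsilon n^2$. ■

The data do not depend on $\psi$ or $\rho$, so tuning the penalty to the data does not help. The gap also keeps every penalized minimizer $\widehat D$ away from $\mathcal E_r$. Since $\sigma^*\le n^2$, every $Z\in\mathcal E_r$ satisfies
$$\big\|\sqrt{\widehat D}-\sqrt Z\big\|\ge\sqrt{\sigma^*}-\sqrt{f(\widehat D)}\ge\frac{\sigma^*-f(\widehat D)}{2n},$$
where the matrix square roots are entrywise.

### B. An Upper Bound for the Trace-Corrected Penalty

To recover points from $Y(X,\mathbf s)$, we imitate each positive $s_i$ by a random displacement of $\mathbf x_i$.

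*Theorem 3.2:* Let $r\ge2$, $\rho\ge1$ and $W_{ij},\delta_{ij}\in[0,1]$. For any $D\in\mathcal B$, let $Y(X,\mathbf s)$ be a point of $\mathcal Y_0$ nearest to $D$. Define
$$\widehat{\mathbf x}_i:=\mathbf x_i+\sqrt{2\big((s_i)_++\rho^{-2/3}\big)}\ \boldsymbol\xi_i,$$
where the $\boldsymbol\xi_i$ are independent standard Gaussian vectors in $\Re^r$. Then
$$\mathbb E\,\sigma(\widehat X)\le f(D)+\rho g_0(D)+Cn^2\rho^{-2/(r+2)}. \tag{14}$$

*Proof:* We may assume that $X$ is centered. Put $\tau:=\rho^{-2/3}$ and $E:=D-Y(X,\mathbf s)$, so that $\|E\|^2=2g_0(D)$. Fix $i\ne j$ and write
$$d:=\|\mathbf x_i-\mathbf x_j\|,\qquad\widehat d:=\|\widehat{\mathbf x}_i-\widehat{\mathbf x}_j\|,\qquad v:=(s_i)_++(s_j)_++2\tau.$$
Then $\widehat d$ is distributed as $\|d\,\mathbf e_1+\sqrt{2v}\,\mathbf z\|$, with $\mathbf z$ standard Gaussian. Since $r\ge2$, we can apply Jensen's inequality to the norm of the vector $(d+\sqrt{2v}\,z_1,\ \sqrt{2v}\,|z_2|)$. This gives
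$$\mathbb E\,\widehat d\ge\sqrt{d^2+4v/\pi}\ge\sqrt{d^2+v}.$$

On the other hand, $D_{ij}\le d^2+v+(E_{ij}-2\tau)_+$ and $(E_{ij}-2\tau)_+\le E_{ij}^2/(8\tau)$. The square root is concave and $v\ge\tau$, so
$$\sqrt{D_{ij}}-\mathbb E\,\widehat d\le\frac{E_{ij}^2}{16\tau^{3/2}}=\frac\rho{16}E_{ij}^2. \tag{15}$$
Next, $\mathbb E\,\widehat d^{\,2}=d^2+2rv$ and $|E_{ij}|\le\rho E_{ij}^2/8+2/\rho$. Therefore
$$\mathbb E\,\widehat d^{\,2}-D_{ij}\le2r(|s_i|+|s_j|)+(4r+2)\tau+\frac\rho8E_{ij}^2. \tag{16}$$

Multiply (15) by $2W_{ij}\delta_{ij}\le2$ and (16) by $W_{ij}\le1$, and sum over all pairs. We obtain
$$\mathbb E\,\sigma(\widehat X)-f(D)\le\frac\rho4\|E\|^2+4rn\sum_i|s_i|+(4r+2)\tau n^2.$$
The trace constraint gives $\sum_i|s_i|=2\sum_i(-s_i)_+$. By Lemma 2.3 and Young's inequality,
$$4rn\sum_i|s_i|\le\frac\rho4\|E\|^2+Cn^2\Big(\varepsilon+\frac{\varepsilon^{-r/2}}\rho\Big).$$
For $\varepsilon:=\rho^{-2/(r+2)}$, the two terms in parentheses are equal and $\tau\le\varepsilon$. This proves (14). ■

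The estimate holds at every iterate of the modified method. For unit weights and a global minimizer $D$ of $f+\rho g_0$ over $\mathcal B$, it yields
$$\mathbb E\,\sigma(\widehat X)\le\sigma^*+Cn^2\rho^{-2/(r+2)}.$$

### C. Local Minimizers of the Rank-Cut Model

We return to the original penalty. Let $w_i:=\sum_jW_{ij}$ and $w:=\max_iw_i$.

*Theorem 3.3:* Let $r\ge2$ and $\rho>0$, and let $W$ and $\Delta$ be arbitrary. Let $D$ be a local minimizer of $F_\rho$ over the entrywise nonnegative matrices in $\mathcal H^n$, and let $X$ be a cMDS embedding of $D$. Then

(i) $\big|D_{ij}-\|\mathbf x_i-\mathbf x_j\|^2\big|\le8w/\rho$ for all $i,j$;

(ii) $g(D)\le17nw^2/\rho^2$;

(iii) $\sigma(X)\le f(D)+66nw^2/\rho$.

*Proof:* Let $Y=Y(X,\mathbf s)$ be the associated nearest point. Put $\Lambda:=\rho(Y-D)$ and $d_{ij}:=\|\mathbf x_i-\mathbf x_j\|$. For $i\ne j$, set $b_{ij}:=W_{ij}-\Lambda_{ij}$, and let $b_i:=\sum_{j\ne i}b_{ij}$.

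The function $f+\frac\rho2\|\cdot-Y\|^2$ majorizes $F_\rho$ and equals it at $D$, so $D$ is also a local minimizer of this function. Its entrywise optimality conditions are as follows:

- if $D_{ij}>0$, then $b_{ij}=W_{ij}\delta_{ij}/\sqrt{D_{ij}}$;
- if $D_{ij}=0$, then $W_{ij}\delta_{ij}=0$ and $b_{ij}\ge0$.

Since $\Lambda\mathbf 1=0$, we have $2\rho s_i=\Lambda_{ii}=b_i-w_i$. Hence, for $i\ne j$,
$$D_{ij}-d_{ij}^2=\frac{b_i+b_j+2b_{ij}-w_i-w_j-2W_{ij}}{2\rho}. \tag{17}$$

We claim that $b_i\le4w$ for all $i$. Suppose $b_i>4w$. By (17), $e_j:=D_{ij}-d_{ij}^2>0$ for every $j\ne i$. Move $\mathbf x_i$ to $\mathbf x_i+\mathbf z$, and replace $D_{ij}$ and $D_{ji}$ by $\phi_j(\mathbf z)^2$, where
$$\phi_j(\mathbf z):=\sqrt{\|\mathbf x_i+\mathbf z-\mathbf x_j\|^2+e_j}.$$
This leaves $D-Y$ unchanged, so $g$ does not increase. Therefore $\mathbf z=0$ is a local minimizer of the smooth function $\sum_{j\ne i}W_{ij}(\phi_j^2-2\delta_{ij}\phi_j)$, whose Laplacian must be nonnegative there.

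The Laplacian of $\phi_j^2$ is $2r$. At $0$, the Laplacian of $\phi_j$ is
$$\frac{r-d_{ij}^2/D_{ij}}{\sqrt{D_{ij}}}\ge\frac{r-1}{\sqrt{D_{ij}}}.$$
Thus $0\le rw_i-(r-1)b_i$. As $r\ge2$, this gives $b_i\le2w$, a contradiction. The claim follows.

Now (17) gives $-2w/\rho\le D_{ij}-d_{ij}^2\le8w/\rho$, which proves (i).

For (ii), note that $\Lambda_{ii}^2\le16w^2$ and $\sum_{j\ne i}\Lambda_{ij}^2\le w_i^2+b_i^2\le17w^2$. Then use $g(D)=\|\Lambda\|^2/(2\rho^2)$.

Finally, $W_{ij}\delta_{ij}(\sqrt{D_{ij}}-d_{ij})\le b_{ij}(D_{ij}-d_{ij}^2)_+$. Hence
$$\sigma(X)-f(D)\le\sum_{i\ne j}\Big(\frac{2w}\rho W_{ij}+\frac{16w}\rho b_{ij}\Big)\le\frac{66nw^2}\rho,$$
which is (iii). ■

In this setting, (ii) lowers the parameter needed for $g(D)\le\epsilon$ from order $\epsilon^{-1}$ in [2, Thm. 3.2] to order $\epsilon^{-1/2}$. It also removes the dependence on $\Delta$. At a global minimizer, $f(D)\le\sigma^*$, so (iii) bounds the excess stress of the returned points.

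## IV. A Hard Example for SQREDM

This section shows that the factor $n$ in (4) affects both the returned points and the number of iterations.

*Example 4.1:* (Equal dissimilarities) Take unit weights and $\delta_{ij}^2=a>0$ for all $i\ne j$. The default starting point of [2] is
$$D^0=a(\mathbf 1\mathbf 1^T-I).$$
It satisfies $f(D^0)=0$. Since $a\mathbf 1\mathbf 1^T\in\mathcal Y$, it also satisfies $g(D^0)\le na^2/2$.

For centered points $x_1\le\dots\le x_n$ on a line, the stress equals
$$an(n-1)+2n\sum_ix_i^2-4\sqrt a\sum_i(2i-n-1)x_i.$$
This is minimized at $x_i=\sqrt a\,(2i-n-1)/n$. Hence, in every dimension,
$$\sigma^*\le a(n-1)(n-2)/3<an^2/3. \tag{18}$$

*Theorem 4.2:* In Example 4.1, take any box of nonnegative matrices in $\mathcal H^n$, bounded or not, that contains $D^0$. Every cMDS embedding $X$ of $D$ satisfies
$$\sigma(X)\ge an(n-1)-10\sqrt r\,an^2\Big(\frac{1+t}n\Big)^{1/4} \tag{19}$$
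in each of the following cases.

(i) $D$ lies in the box, $F_\rho(D)\le F_\rho(D^0)$, and $t=\rho a$.

(ii) $D=D^k$ is generated from $D^0$ by (9), with an arbitrary positive penalty parameter at each step, and $t=k$.

*Proof:* Let $Y=Y(X,\mathbf s)$ be the nearest point associated with $X$. Put $A:=a\mathbf 1\mathbf 1^T$, and let $\|\cdot\|_1$ denote the sum of the absolute values of the entries. We first show that (19) follows from
$$\|Y-A\|_1\le3an^2\sqrt{(1+t)/n}. \tag{20}$$

Consider the $r\times r$ matrix $M:=\sum_{\mathbf x_i\ne0}\mathbf x_i\mathbf x_i^T/\|\mathbf x_i\|$. Since $X^TX=-\frac12J(Y-A)J$,
$$\Big(\sum_i\|\mathbf x_i\|\Big)^2=(\operatorname{tr}M)^2\le r\|M\|^2\le r\|X^TX\|_1\le2r\|Y-A\|_1.$$
Also $\sigma(X)\ge an(n-1)-4n\sqrt a\sum_i\|\mathbf x_i\|$. As $4\sqrt6<10$, (20) implies (19).

(i) We may assume $t\le n$, since otherwise (19) is trivial. From $F_\rho(D)\le\rho na^2/2$, we get
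$$\|D-Y\|^2\le na^2,\qquad f(D)\le tan/2.$$
For $y\ge0$, we have $|y-a|\le(\sqrt y-\sqrt a)^2+2\sqrt a\,|\sqrt y-\sqrt a|$. Hence
$$\begin{aligned}\|Y-A\|_1&\le n\|Y-D\|+na+f(D)+2n\sqrt{af(D)}\\&\le2an^2\big(1/\sqrt n+\sqrt{t/n}\big),\end{aligned}$$
which implies (20).

(ii) The cone $\mathcal Y$ is invariant under translation by $A$. So $Y^j-A$ is a point of $\mathcal Y$ nearest to $D^j-A$. A nearest point in a cone is orthogonal to the residual, and therefore
$$\|Y^j-A\|\le\|D^j-A\|.$$

Each off-diagonal entry in (9) minimizes the sum of two convex functions over an interval containing $a$. One function is minimized at $a$, and the other at the corresponding entry of $Y^j$. The new entry thus lies between these two values, whatever the penalty parameter. Adding the diagonal entries gives
$$\|D^{j+1}-A\|^2\le\|Y^j-A\|^2+na^2.$$
Since $\|D^0-A\|^2=na^2$, induction yields $\|Y-A\|^2\le(k+1)na^2$. This implies (20). ■

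Choose $\theta>0$ small, depending only on $r$. For $t\le\theta n$ and $n\ge n_0$, (18) and (19) give $\sigma(X)\ge\frac23an^2>2\sigma^*$. This has three consequences.

- No rule for updating $\rho$ brings SQREDM within a factor of two of $\sigma^*$ in $\theta n$ iterations.
- For $a=1$ and $\rho=\sqrt n$, all iterates and all global minimizers give stress at least $(1-o(1))n^2$. Asymptotically, this is no better than placing all points at the origin.
- For $a=\theta n/\rho$, every global minimizer gives excess stress at least $\theta n^3/(3\rho)$. So Thm. 3.3(iii) is sharp up to a constant for unit weights.

We can now complete the main result.

*Proof of Theorem 1.2:* Since $\sigma^*\le n^2$, we have $\Gamma_g\le1$. For unit weights $f$ is coercive, so $F_\rho$ has a global minimizer $D$ over all nonnegative matrices in $\mathcal H^n$. By Thm. 3.3(iii),
$$\min_{\mathcal B}F_\rho\ge f(D)\ge\sigma^*-66n^3/\rho.$$
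This proves the upper bound in (4).

For the lower bound, let $\gamma\in(0,1]$ be the minimum, over $r+2$ points in $\Re^r$, of the mean of $(\|\mathbf x_i-\mathbf x_j\|-1)^2$ over pairs $i\ne j$. It is positive because the minimum is attained and $\Re^r$ contains no $r+2$ points at mutual distance one. In Example 4.1, averaging over subsets of size $r+2$ gives
$$\sigma^*\ge\gamma an(n-1)\ge\gamma an^2/2.$$
For $a:=\min\{1,\gamma n/(2\rho)\}$, we have $F_\rho(D^0)\le\gamma an^2/4$. Hence $\Gamma_g\ge\gamma a/4$, and (4) follows.

The lower bound in (5) is Thm. 3.1. Thm. 3.2 gives $\Gamma_{g_0}\le C\rho^{-2/(r+2)}$. Finally, $g_0\ge g$ gives $\Gamma_{g_0}\le\Gamma_g\le66n/\rho$. ■

*Remarks:*

(R1) A large fixed $\rho$ has a cost for every spectral penalty. Run the majorization method defined by (P3) over $\mathcal B$ on Example 4.1 with $a=1$, this time from the feasible matrix $0$. Each subproblem is $\rho$-strongly convex, so step $j$ lowers $f+\rho\psi$ by at least $\frac\rho2\|D^{j+1}-D^j\|^2$, as in [2, Thm. 3.7(i)]. Summation gives $\|D^k\|^2\le2kn^2/\rho$, and therefore
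$$f(D^k)\ge n(n-1)-2n^2(2k/\rho)^{1/4}.$$
By (18), reaching twice the optimal value takes $\Omega(\rho)$ steps when $n\ge n_0$.

(R2) The restriction $r\ge2$ in (4) is necessary. Take $r=1$ and $a=1$ in Example 4.1. The optimal distances are $d_{ij}=2|i-j|/n$, and $\sum_{i\ne j}1/d_{ij}\ge n^2(\ln n-1)$. For $0<\varepsilon\le4/n^2$, define $D\in\mathcal B$ by $D_{ij}:=d_{ij}^2+\varepsilon$ for $i\ne j$. Then $\sqrt{D_{ij}}-d_{ij}\ge\varepsilon/(3d_{ij})$, so
$$F_\rho(D)-\sigma^*\le\varepsilon n^2-\tfrac23\varepsilon n^2(\ln n-1)+\tfrac12\rho n\varepsilon^2.$$
For large $n$ and $\rho\ge n^4$, the choice $\varepsilon=n\ln n/(2\rho)$ gives $\Gamma_g\ge n\ln^2n/(8\rho)$.

## V. Conclusion

For unit weights, data in $[0,1]$ and a fixed dimension $r\ge2$, the rank-cut penalty has a small worst-case gap only when $\rho$ is large compared with $n$. One trace constraint removes this requirement and uses the same eigenpairs. The resulting order $\min\{\rho^{-2/(r+2)},n/\rho\}$ is the best possible for spectral penalties, and its exponent comes from packing points in $\Re^r$.

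The lower bound for general penalties concerns the optimal value and the penalized matrix, rather than the stress after an arbitrary refinement step. The upper bounds do not cover boxes that cut off the optimum, and they do not assert that the modified iteration finds a global minimizer. The corresponding rates for anchors and for binding distance intervals are left open.
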